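# The History Needed for Cost-Free Fairness Audit Under Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A lender sees outcomes only for approved applicants. An equalized odds audit must therefore buy labels of rejected applicants or extrapolate from past records. Das et al. showed that, for separated mixtures from a $d$-parameter log-concave polynomial exponential family, $\widetilde O(d/\varepsilon^2)$ free records reduce the label cost from order $\varepsilon^{-2}$ to a constant.

We determine how far this can be improved. In high dimension, $n$ records may reduce the cost by a factor of only $n^{O(1/\log\log n)}$. Any history of size $\mathrm{poly}(1/\varepsilon)$ thus leaves $\varepsilon^{-2+o(1)}$ defaults to be paid. Conversely, $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ records allow an audit of zero cost, in every dimension and without separation. If the parameter set is a ball, $\sqrt d\cdot\mathrm{poly}(1/\varepsilon)$ records also suffice, and the exponent $1/2$ is optimal.

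## 1 Introduction

Fairness criteria such as equalized odds [HPS16] compare error rates across groups. They are hard to audit when the classifier decides which outcomes are seen. A bank, for example, learns who repays only among the applicants it approves. An auditor can obtain the missing labels by ordering loans to rejected applicants, but pays for every default.

Das, Sharma, Nanavati, Shiragur and Deshpande [DSN+25] formalized this cost. Without distributional assumptions, an audit to accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ defaults. In their exponential family mixture model, the algorithm `Exp-Audit` needs a number of defaults independent of $\varepsilon$. It begins by learning all $d$ parameters from $\widetilde O(d/\varepsilon^2)$ past records, which are treated as free.

With that much history, even the remaining cost can be removed (Remark 1). The limiting resource is therefore the history itself. Since an audit needs only a few numbers, one might hope that $\mathrm{poly}(1/\varepsilon)$ records suffice in any dimension. We show that they do not, and we find the correct amount.

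### 1.1 Our Contributions

- We prove a lower bound on the cost of any auditor who sees $n$ individuals (Theorem 1). It holds for a known threshold classifier, with free features and adaptive purchase of labels. It persists under the separation assumption of [DSN+25].
- We give a zero-cost audit whose history does not depend on the dimension (Theorem 2). The two theorems identify the optimal dimension-free history as $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$.
- When the parameter set is a ball, we reduce the dependence on dimension from $d$ to $\sqrt d$ while keeping a polynomial dependence on $1/\varepsilon$ (Theorem 3). Theorem 1 rules out any smaller power of $d$.

### 1.2 Important Remarks on Our Contributions

- The model is exactly specified in our hard instances. The difficulty is that a single high-dimensional member of the family can imitate a distribution outside the family.
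- Theorem 2 rests on a fact about truncation that is not specific to auditing. One bounded signed weighting of the accepted applicants recovers the total population mass for all parameters at once.
- Our upper bounds are information-theoretic. Unlike `Exp-Audit`, the algorithms are not claimed to run in polynomial time.

### 1.3 Related work

**Fairness Audit.** The closest work is [DSN+25]. Its lower bound concerns only the blackbox model. We use its idea of splitting the KL divergence between free and purchased labels.

**Learning from Truncated Samples.** Parameter estimation is understood for known truncation [DGTZ18, LWZ23] and for several classes of unknown truncation [LMZ24, VW26]. It needs at least as many samples as there are parameters. For identity-covariance Gaussians with known truncation, [CGWY25] test the mean with $O(\sqrt d)$ samples. Extrapolation of smooth truncated densities is studied in [DKTZ21]. We estimate the mass of the truncation set, for general families and with far fewer samples than parameters.

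**Functional Estimation.** Obtaining linear estimators by duality follows [DL91, PW19]. Weighting without overlap appears in [BF22, MDWB23]. Taylor expansion with sample splitting is used for exponential families in [KL23], in the regime $n\gg d$. Polynomial approximation and spectral moment matching with $n\ll d$ appear in [KV17, KV18]. Hiding a direction by a second moment argument is standard; see [OMH13] for covariance spikes.

**Propagation of Smallness.** Combining localization [LS93, FG04] with a one-dimensional inequality is the method of [CW01, NSV01]. Those works treat polynomials and functions bounded on a complex ball. Our functions are controlled only in integral norms. For the conditioning of analytic extrapolation in one dimension, see [DT19].

**General Notations.** $\mathcal B(v,r)$ is a closed Euclidean ball, and $\|\cdot\|_F$ is the Frobenius norm. $U_\tau\subset\mathbb C$ is the open $\tau$-neighborhood of $[0,1]$. Logarithms are natural. Constants $c,C>0$ may change from line to line.

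## 2 Problem Formulation

An individual is a triple $(X,A,Y)$ of Euclidean features, a group $A\in\mathcal A$ and a label $Y\in\{0,1\}$. For a known classifier $f(X,A)\in\{0,1\}$, put
$$r_{y,a}=\mathbb P[f=1\mid Y=y,A=a],\qquad \Delta=\max_{y,a,a'}|r_{y,a}-r_{y,a'}|,\qquad q=\min_{y,a}\mathbb P[Y=y,A=a].$$

**Definition 1 ($(\gamma,\varepsilon,\delta)$-Fairness Audit).** The auditor must distinguish $\mathsf{FAIR}:\Delta\le\gamma$ from $\mathsf{UNFAIR}:\Delta>\gamma+\varepsilon$ with error probability at most $\delta$.

**Partial feedback and cost.** Labels are free when $f=1$. For a new individual with $f=0$, requesting the features or the label costs $c_{feat}$. A requested label that turns out to be $0$ is a *default* and costs a further $c_{lab}$. We write $\texttt{cost}$ for the expected total.

**Definition 2 (Horizon).** An auditor has horizon $n$ if it sees at most $n$ i.i.d. individuals, counting both past and online ones.

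**Mixture model.** Given $Y=y$ and $A=a$, the features have density $\mathcal E_{\theta^*_{y,a}}$, where
$$\mathcal E_\theta(x)=h(x)\exp\big(\theta^\top T(x)-W(\theta)\big),\qquad \theta\in\Theta\subset\mathbb R^d .$$
The functions $h,T$ and the convex set $\Theta$ are known. Our question is the following.

> *How large must the horizon be before the mixture model lowers the cost of an audit?*

## 3 Our Results

We use the assumptions of [DSN+25].

**Assumption 1 (Structural).** For all $y$ and $a$:

1. $r_{y,a}\ge\alpha$.
2. The components of $T$ are polynomials of degree at most $k$. On $\Theta$, the function $W$ is $L$-Lipschitz and $\kappa I\preceq\nabla^2W\preceq\lambda I$.
3. $\mathcal B(\theta^*_{y,a},1/\beta)\subset\Theta$, and $\mathcal E_{\theta^*_{y,a}}$ is log-concave.

Write $\mathbf c=(k,\kappa,\lambda,L,\beta)$. Log-concavity at the true parameters is the condition listed in Appendix B.2 of [DSN+25]. Their main text can be read as requiring it throughout $\Theta$. We call that the *strong form*.

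**Assumption 2 (Separation).** Let $q_{M,a}\ge q_{m,a}$ be the two label probabilities within group $a$. Then
$$\|\theta^*_{1,a}-\theta^*_{0,a}\|^2\ge\frac{48\max(L,\beta)\beta+3\lambda}{8\kappa\beta^2}\log\frac{10q_{M,a}}{q_{m,a}\varepsilon}.$$

Our first result is the lower bound (proof in Appendix A).

**Theorem 1 (Lower Bound).** There are absolute constants $c,C,\mathbf c$ with the following property. For all $\alpha\in(0,1/4]$, $\varepsilon\in(0,1)$ and $n\ge3$, there are an exponential family with $\Theta$ a ball, a threshold classifier, and a set of instances satisfying Assumption 1 with $|\mathcal A|=2$ and $q\ge1/6$. Every auditor of horizon $n$ that succeeds in the $(0,\varepsilon,1/3)$-fairness audit on these instances has, on some fair instance,
$$\texttt{cost}\ \ge\ c_{lab}\left(\frac{c\,\alpha^2}{\varepsilon^2}\;n^{-C/\log(\alpha^{-1}\log n)}-1\right).$$
The family can be chosen in either of two ways:

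- (a) $k=4$ and $d=O(n^2)$;
- (b) $k=2$ and $d=e^{O(n)}$, with Assumption 1 in its strong form.

Either construction can also be made to satisfy Assumption 2. In that case $\Theta$ is a product of two balls, $L=O(\log(2/\varepsilon))$, and $d$ increases by $O(n^2\log^4(2/\varepsilon))$.

The growth of $L$ in the last statement is unavoidable. Assumption 1 gives $\operatorname{diam}\Theta\le 2L/\kappa$, so Assumption 2 forces $L\ge\frac{3\kappa}{2\beta}\log(10/\varepsilon)$.

The upper bounds need neither Assumption 2 nor the strong form (proofs in Appendices B and C).

**Theorem 2.** Let $\ell=\log\frac{10}{\alpha\varepsilon}$. Under Assumption 1, `Weight-Audit` succeeds in the $(\gamma,\varepsilon,\delta)$-fairness audit with zero cost and horizon
$$q^{-1}\log(2|\mathcal A|/\delta)\cdot\exp\big(C\ell\log(\ell/\alpha)\big),\qquad C=C(\mathbf c).$$

**Theorem 3.** Under Assumption 1, if $\Theta$ is a ball, `Path-Audit` succeeds in the $(\gamma,\varepsilon,\delta)$-fairness audit with zero cost and horizon
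$$q^{-1}\log(2|\mathcal A|/\delta)\cdot\sqrt d\,(10/\varepsilon)^{C},\qquad C=C(\mathbf c,\alpha).$$

Fix $\mathbf c,q,\delta$ and $|\mathcal A|$ as in Theorem 1. The theorems have three consequences.

1. For $\varepsilon\le c\alpha^2$, the least horizon that permits zero cost in every dimension is $\exp(\Theta(\ell\log(\ell/\alpha)))$.
2. For fixed $\alpha$ and $n=(1/\varepsilon)^{o(\log\log(1/\varepsilon))}$, the worst-case number of defaults is at least $\varepsilon^{-2+o(1)}$. The blackbox algorithm `RS-Audit` of [DSN+25] already achieves $O(\varepsilon^{-2})$.
3. No horizon bound $d^{1/2-\nu}\mathrm{poly}(1/\varepsilon)$ with $\nu>0$ permits zero cost, or even $\varepsilon^{-2+\nu}$ defaults. To see this, take $n$ to be a large fixed power of $1/\varepsilon$ in Theorem 1(a).

**Remark 1.** Pinsker's inequality gives $|\mathcal E_\theta(S)-\mathcal E_{\theta'}(S)|\le\frac12\sqrt\lambda\|\theta-\theta'\|$ for every set $S$. Plugging in the estimates of [LWZ23] therefore gives a zero-cost audit from $\widetilde O(d/\varepsilon^2)$ accepted records per pair $(y,a)$. This is the baseline that Theorems 2 and 3 improve in high dimension.

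## 4 Fairness Audit with a Short History

The hard instances have a risk score $z\in[0,\sqrt N]$ and many further features $\xi$. The classifier accepts when $z\le4\alpha$. The parameter couples $z$ to one random direction of $\xi$, which the auditor cannot find. To the auditor, $\xi$ looks like independent noise.

Integrating out the hidden direction leaves a log-density for $z$ that is no longer a polynomial of bounded degree. We arrange for the label odds to be $1+\phi(z)$, where $\phi$ vanishes to order $N$ at zero. For a small amplitude $\rho$,
$$\phi\le\rho\ \text{ everywhere},\qquad \phi\le\rho N^{-N/2}\ \text{ on accepted scores},\qquad \mathbb E\phi\ge\rho e^{-O(N)} .$$

Flipping the labels of one group creates unfairness of order $\alpha\rho e^{-O(N)}$. Detecting the flip takes order $\rho^{-2}$ purchased labels, and $N^N$ free labels contribute no more than the bound for a single purchased one. The gap between $N^{N}$ and $e^{O(N)}$ produces the factor $\log\log(1/\varepsilon)$.

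## 5 Fairness Audit at Zero Cost

Let $S_a=\{x:f(x,a)=1\}$. Accepted records with $(Y,A)=(y,a)$ are i.i.d. from $\mathcal E_{\theta^*_{y,a}}$ conditioned on $S_a$.

Both algorithms estimate every $r_{y,a}$ to within $\varepsilon/4$ and form the plug-in value $\widehat\Delta$. They return $\mathsf{UNFAIR}$ exactly when $\widehat\Delta>\gamma+\varepsilon/2$. This decision is correct whenever the estimates have the stated accuracy.

**Algorithm 1: `Weight-Audit`.**

1. Before seeing data, choose for each $a$ a bounded weight $w_a$ with $\int_{S_a}w_a\,d\mathcal E_\theta\approx1$ for all admissible $\theta$ (Lemma 2).
2. For each $(y,a)$, let $\widehat r_{y,a}$ be the reciprocal of the average of $w_a$ over its accepted records.

**Remark 2.** The condition on $w_a$ is linear in the distribution. Theorem 2 therefore remains true when each class-conditional law is an arbitrary mixture of members satisfying Assumption 1.

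**Algorithm 2: `Path-Audit`.**

1. Before seeing data, construct a polynomial $\Pi_a$ of degree $O(\log(10/\varepsilon))$ that approximately maps the centered truncated mean of $T$ to the acceptance rate (Appendix C).
2. For each $(y,a)$, evaluate the multilinear terms of $\Pi_a$, using an independent batch mean in each argument.
3. Repeat on fresh batches and take the median.

**Remark 3.** The noise in a mean of $n$ samples has covariance with trace of order $d/n$, but Frobenius norm of order $\sqrt d/n$. With independent batches, only the Frobenius norm enters the error.

## 6 Conclusion and Future Work

The mixture model can remove the entire audit cost in any dimension, but doing so takes a slightly superpolynomial history. Three questions remain open:

- Can the upper bounds be attained efficiently?
- Does Theorem 3 hold for every convex $\Theta$?
- Under the strong form of Assumption 1, is the exponential dimension in Theorem 1(b) necessary?

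## A Appendix for the Lower Bound

All constants in this appendix are absolute.

**Lemma 1 (Hard Families).** Let $N\ge16$ be even, $0<\rho\le e^{-2N}/10$ and $Q\ge1$. There is an exponential family on $x=(z,\xi)$ with $\Theta=\mathcal B(0,1/2)$ and base measure
$$e^{-z^2/2}\,\mathbf 1\{0\le z\le\sqrt N\}\,h_*(\xi),$$
where $h_*$ is a probability density. There are also finitely supported priors $\pi_0,\pi_1$ on $\{\|\theta\|=1/4\}$. With $t=z/\sqrt N$ and $R_\theta(z)=\log\int e^{\theta^\top T(z,\xi)}h_*(\xi)\,d\xi$, they satisfy:

- **(P1)** $\mathbb E_0[T\mid z]=0$, and $\frac1{36}z^2I\preceq\operatorname{Cov}_\theta(T\mid z)\preceq2z^2I$ for all $\theta\in\Theta$.
- **(P2)** On the support of $\pi_b$, the density $\mathcal E_\theta$ is log-concave and $R_\theta=R^{(b)}$ depends only on $b$. The function $\phi=e^{R^{(1)}-R^{(0)}}-1$ satisfies $\rho(t/18)^N\le\phi(z)\le\rho t^N$.
- **(P3)** Fix $b$ and finitely many scores with $\sum_i z_i^2\le Q$. Draw one $\theta\sim\pi_b$, and then independent $\xi_i\sim\mathcal E_\theta(\cdot\mid z_i)$. Their joint law is within total variation $10^{-3}$ of the product of copies of $h_*$.

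One can take either (a) $k=4$ and $d=O(Q^2)$, or (b) $k=2$ and $d=e^{O(Q)}$, with every member of the family log-concave.

### A.1 Proof of Theorem 1

**Parameters.** Put $u=\log n$. Let $N$ be the least even integer that is at least $\max\{N_0,\,4u/\log(u/\alpha)\}$, where $N_0$ is a large constant. Since $\log x\le\sqrt x$,
$$\frac{N}{16\alpha^2}\ge\frac N{4\alpha}\ge\sqrt{u/\alpha}.$$
Consequently
$$n\,(4\alpha/\sqrt N)^{2N}\le1. \tag{1}$$

It suffices to prove that the expected number of defaults is at least $c\alpha^2\varepsilon^{-2}e^{-14N}-1$. Set $\rho=5\varepsilon e^{5N}/\alpha$. If $\rho>e^{-2N}/10$, this bound is negative for small $c$, and any instances will do. Otherwise apply Lemma 1 with $Q=C_1n$, for a large constant $C_1$.

**Assumption 1.** The gradient and Hessian of $R_\theta(z)$ in $\theta$ are the conditional mean and covariance of $T$. Hence (P1) gives
$$0\le R_\theta(z)\le z^2/4,\qquad \|\mathbb E_\theta[T\mid z]\|\le z^2 .$$
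The density of $z$ is proportional to $e^{-z^2/2+R_\theta(z)}$. On $[0,\sqrt N]$ it therefore lies between $\frac12e^{-z^2/2}$ and $2e^{-z^2/4}$.

Thus $\mathbb E_\theta z^2\ge c$ and $\mathbb E_\theta z^4\le C$. By (P1) and the law of total covariance, $\kappa,\lambda,L$ can be taken to be absolute constants. We can take $\beta=4$. The classifier $f=\mathbf 1\{z\le4\alpha\}$ accepts with probability at least $2\alpha e^{-1/2}\ge\alpha$ under every $\theta\in\Theta$.

**The instances.** Draw $\theta_0\sim\pi_0$ and $\theta_1\sim\pi_1$ independently, once. Let $g_b$ be the density of $z$ under $\theta_b$, and put $\bar\phi=\int\phi g_0$. Then $g_1=g_0(1+\phi)/(1+\bar\phi)$.

Each individual has a uniform group $A\in\{0,1\}$ and an independent type $b\in\{0,1\}$, with $\mathbb P[b=1]/\mathbb P[b=0]=1+\bar\phi$. The features follow $\mathcal E_{\theta_b}$. In the fair instance $Y=b$, and in the unfair instance $Y=b\oplus A$. Both have $q\ge1/6$, and
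$$\mathbb P[b=1\mid z,A]=\frac{1+\phi(z)}{2+\phi(z)}. \tag{2}$$

The fair instance has $\Delta=0$. For the other, integrating (P2) over $[\sqrt N/2,\sqrt N]$ gives
$$\bar\phi\ge\rho\,36^{-N}e^{-N/2}\ge\rho e^{-5N}.$$
On accepted scores, $\phi\le\rho N^{-N/2}\le\bar\phi/2$, by the choice of $N_0$. Hence the unfair instance has
$$\Delta=\int_0^{4\alpha}(g_0-g_1)=\int_0^{4\alpha}g_0\,\frac{\bar\phi-\phi}{1+\bar\phi}\ge\frac{\alpha\bar\phi}4>\varepsilon .$$

**Removing the hidden coordinates.** Define an *ideal* experiment by replacing every $\xi_i$ with an independent draw from $h_*$.

The law of $(A_i,b_i,z_i)_{i\le n}$ does not depend on the draws $\theta_0,\theta_1$. By Markov's inequality, $\sum z_i^2\le Q$ except with probability $1/200$. Condition on these triples and apply (P3) to each type. Under either hypothesis, the complete data averaged over the priors are then within total variation $1/100$ of the ideal data.

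**Counting defaults.** We strengthen the auditor by revealing all $n$ feature vectors and groups, together with all accepted labels. It may buy the other labels in any adaptive order.

Suppose it incurs at most $D$ expected defaults on every fair instance. Modify it to stop and answer $\mathsf{UNFAIR}$ once the number of defaults exceeds $100D$. By Markov's inequality, its two error probabilities in the ideal experiment sum to at most $2/3+3/100$. The two ideal transcripts thus have total variation distance at least $0.3$. By Pinsker's inequality, their KL divergence is at least $0.18$.

In the ideal experiment, features and groups have the same law under both hypotheses. Given them, the labels are independent. By (2), a label at score $z$ contributes divergence at most
$$\frac{\phi(z)}{2+\phi(z)}\log(1+\phi(z))\le\frac{\phi(z)^2}2 .$$
By (1), all free labels together contribute at most $\rho^2/2$.

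Each purchased label contributes at most $\rho^2/2$. Under the fair hypothesis, it is a default with conditional probability at least $1/3$. The expected number of purchases is therefore at most $3(100D+1)$. The chain rule gives
$$0.18\le\rho^2(2+150D).$$
Since $\rho\le1/10$, we obtain $D\ge10^{-3}\rho^{-2}$, which proves the bound.

**Adding separation.** Append an independent block $\xi'\in\mathbb R^{m'}$ with standard Gaussian base measure, sufficient statistic $\xi'$ and parameter set $\mathcal B(0,H+1)$. Give type $0$ the mean $0$. Give type $1$ the mean $Hv$, where $v$ is drawn once, uniformly from $\{\pm1/\sqrt{m'}\}^{m'}$.

The constants $\kappa,\lambda,\beta$ remain absolute, and $L\le H+C$. The two parameters are at distance at least $H$, and $q_{M,a}/q_{m,a}\le2$. So Assumption 2 holds for $H=C\log(20/\varepsilon)$.

Given the types, the likelihood ratio of the new blocks against pure noise has second moment at most $\exp(n^2H^4/(2m'))$. Taking $m'=\lceil Cn^2H^4\rceil$ adds at most $10^{-3}$ to the total variation above. The total remains below $1/100$, and the rest of the proof is unchanged. ∎

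### A.2 Proof of Lemma 1(a)

Let $\mathrm{Ch}_N$ be the Chebyshev polynomial of degree $N$. For $b\in\{0,1\}$, the roots of $\mathrm{Ch}_N-b\rho$ are
$$\zeta_{b,i}=\cos\frac{\arccos(b\rho)+2\pi i}{N},\qquad 1\le i\le N.$$
They satisfy $\sum_i\zeta_{b,i}=0$ and $\sum_i\zeta_{b,i}^2=N/2$. Put $a_{b,i}=(\zeta_{b,i}t+t^2)/2$. Then
$$|a_{b,i}|\le1,\qquad \sum_ia_{b,i}=z^2/2,\qquad z^2/8\le\sum_ia_{b,i}^2\le z^2. \tag{3}$$

Let $\xi$ consist of $2N$ vectors $\xi_{b,i}\in\mathbb R^m$, and let $h_*$ be standard Gaussian. The parameter is a pair $(M_0,M_1)$ of symmetric $m\times m$ matrices with the Frobenius inner product, so $d=m(m+1)$. The statistic is $T=(T_0,T_1)$, where
$$T_b=-\tfrac12\sum_ia_{b,i}\big(\xi_{b,i}\xi_{b,i}^\top-I\big).$$
It has degree four. Under $\pi_b$, take $M_b=vv^\top/4$ and $M_{1-b}=0$, with $v$ uniform on $\{\pm1/\sqrt m\}^m$.

**(P1).** Clearly $\mathbb E_0[T\mid z]=0$. Given $z$, the $\xi_{b,i}$ are independent centered Gaussians with covariances $\Sigma_{b,i}=(I+a_{b,i}M_b)^{-1}$. Their eigenvalues lie in $[2/3,2]$. For symmetric $B$,
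$$\operatorname{Var}(\langle B,T_b\rangle\mid z)=\tfrac12\sum_ia_{b,i}^2\operatorname{tr}(B\Sigma_{b,i}B\Sigma_{b,i}).$$
By (3), this lies between $z^2\|B\|_F^2/36$ and $2z^2\|B\|_F^2$. Since $T_0$ and $T_1$ are conditionally independent, (P1) follows.

**(P2).** Put $p_{b,i}(t)=1+a_{b,i}/4$. Under $\pi_b$, the negative log-density is, up to a constant,
$$\tfrac7{16}z^2+\tfrac12\sum_ip_{b,i}(t)\langle v,\xi_{b,i}\rangle^2$$
plus half the squared norm of the remaining coordinates of $\xi$.

For $p>0$, the function $p(t)w^2$ is jointly convex in $(t,w)$ if $pp''\ge2(p')^2$. Here
$$32\big(pp''-2(p')^2\big)=8-\zeta^2-3\zeta t-3t^2\ge1,$$
so the density is log-concave.

Gaussian integration gives $e^{R^{(b)}}=e^{z^2/16}\prod_ip_{b,i}^{-1/2}$. For $t>0$, write $p_{b,i}=\frac t8(y+\zeta_{b,i})$ with $y=(8+t^2)/t\in[8/t,9/t]$. Since $N$ is even,
$$\prod_i(y+\zeta_{b,i})=2^{1-N}(\mathrm{Ch}_N(y)-b\rho).$$
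Therefore
$$1+\phi=\big(1-\rho/\mathrm{Ch}_N(y)\big)^{-1/2}.$$
We have $y^N\le\mathrm{Ch}_N(y)\le(2y)^N/2$. Also $x/2\le(1-x)^{-1/2}-1\le x$ on $[0,1/2]$. These give the bounds on $\phi$.

**(P3).** Given the scores and $v$, each affected vector has law $\mathcal N(0,I+\sigma vv^\top)$. Here $\sigma=1/p_{b,i}-1$, so $|\sigma|\le|a_{b,i}|/3$. By (3), the sum of $\sigma^2$ over all these vectors is at most $Q$.

With $v'$ an independent copy of $v$, the likelihood ratio against $h_*$ has second moment
$$\mathbb E\prod\big(1-\sigma^2\langle v,v'\rangle^2\big)^{-1/2}\le\mathbb Ee^{Q\langle v,v'\rangle^2}\le(1-2Q/m)^{-1/2}.$$
The last step uses that $\langle v,v'\rangle$ is sub-Gaussian with variance proxy $1/m$. Taking $m=\lceil CQ\rceil$ proves (P3). ∎

### A.3 Proof of Lemma 1(b)

By the binomial theorem,
$$\sin^N(u/\sqrt N)=\sum_lc_l\cos(\omega_lu),\qquad \sum_l|c_l|=1,\quad |\omega_l|\le\sqrt N.$$
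Define $\psi(x)=\rho\sum_lc_le^{\omega_l^2/2}\cos(\omega_lx)$. Then $|\psi|,|\psi'|,|\psi''|\le\rho Ne^{N/2}\le1/10$.

Let $h_0$ be the standard normal density, and put $h_1=h_0(1+\psi)$. For $b\in\{0,1\}$,
$$\int e^{ux}h_b(x)\,dx=e^{u^2/2}\big(1+b\rho\sin^N(u/\sqrt N)\big). \tag{4}$$
Thus each $h_b$ is an even probability density, and $(-\log h_b)''\in[3/4,5/4]$.

Under $h_*$, let the coordinates $\xi_{b,j}$, for $b\in\{0,1\}$ and $j\le J$, be independent with densities $h_b$. Take $T=z\xi$. Let $\pi_b$ be uniform on the scaled coordinate vectors $e_{b,j}/4$.

The Hessian of $-\log\mathcal E_\theta$ is at least $(3/4-\|\theta\|)I$, so every member is log-concave. Given $z$, the coordinates of $\xi$ are independent exponential tilts of the $h_b$. Their variances lie in $[4/5,4/3]$, by the Cramér–Rao and Brascamp–Lieb inequalities. Together with evenness, this proves (P1).

Equation (4) gives $\phi=\rho\sin^N(t/4)$, which proves (P2).

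For (P3), the likelihood ratio is an average of $J$ independent variables of mean one. Each has second moment
$$\prod_ie^{R_{2\theta}(z_i)-2R_\theta(z_i)}\le e^{Q/4},$$
because (P1) implies $0\le R_\theta(z)\le z^2/4$ on $\Theta$. The $\chi^2$ divergence is thus at most $e^{Q/4}/J$, and $J=\lceil Ce^{Q/4}\rceil$ suffices. ∎

## B Appendix for `Weight-Audit`

Constants in this appendix depend only on $\mathbf c$.

Call $\theta$ *interior* if $\mathcal B(\theta,1/\beta)\subset\Theta$. Strong convexity and $\|\nabla W\|\le L$ give $\operatorname{diam}\Theta\le2L/\kappa$. Put $s=\min\{1,\kappa/(2L\beta)\}$ and $B=e^{2L/\beta}$. For interior $\theta$ and any $\theta'\in\Theta$,
$$\int\mathcal E_\theta^{1+s}\mathcal E_{\theta'}^{-s}=\exp\Big(W\big(\theta+s(\theta-\theta')\big)-W(\theta)+s\big(W(\theta')-W(\theta)\big)\Big)\le B. \tag{5}$$

**Lemma 2 (Universal Weights).** Suppose $\theta_0$ is interior, $\mu=\mathcal E_{\theta_0}$ is log-concave, and $\mu(S)\ge\alpha$. There is $w:S\to[-K,K]$, with $K=\exp(C\ell\log(\ell/\alpha))$, such that
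$$\Big|\int_Sw\,d\mathcal E_\theta-1\Big|\le\frac\varepsilon{20}\qquad\text{for every interior }\theta .$$

### B.1 Proof of Theorem 2

Assumption 1 guarantees that a suitable $\theta_0$ exists for each $S_a$. The auditor can therefore choose $w_a$ without data.

Let $\bar w$ be its average over $m=CK^2\varepsilon^{-2}\log(2|\mathcal A|/\delta)$ accepted records of the pair $(y,a)$. By Hoeffding's inequality, all these averages are within $\varepsilon/20$ of their means, except with probability $\delta/2$. Lemma 2 then gives $|r_{y,a}\bar w-1|\le\varepsilon/10$. Hence $|1/\bar w-r_{y,a}|\le\varepsilon/4$.

By a Chernoff bound, $O(m/(\alpha q))$ individuals supply all the required records, except with probability $\delta/2$. ∎

### B.2 Proof of Lemma 2

Fix interior parameters $\theta_1,\dots,\theta_J$. Each $P_j=\log(\mathcal E_{\theta_j}/\mathcal E_{\theta_0})$ is a polynomial of degree at most $k$. We claim that every $g=\sum_jc_je^{P_j}$ with $\sum_j|c_j|=1$ satisfies
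$$\int|g|\,d\mu\le K\int_S|g|\,d\mu+\varepsilon/20. \tag{6}$$

**Step 1: (6) implies the lemma.** The set of vectors $(\int_Sw\,d\mathcal E_{\theta_j})_{j\le J}$ with $|w|\le K$ is compact and convex. Suppose it misses the cube $[1-\varepsilon/20,1+\varepsilon/20]^J$. A separating functional then gives coefficients with $\sum_j|c_j|=1$ and
$$K\int_S|g|\,d\mu<\sum_jc_j-\varepsilon/20=\int g\,d\mu-\varepsilon/20 .$$
This contradicts (6). So every finite set of constraints can be met. Weak-* compactness of the ball in $L^\infty(S,\mu)$ gives one $w$ that meets them all.

**Step 2: Reduction to a segment.** Define
$$\psi_j=e^{(1+s)P_j}+e^{-sP_j},\qquad \Psi=\sum_j|c_j|\psi_j .$$
Applying (5) in both directions gives $\int\Psi\,d\mu\le2B$. We also have $|g|\le\Psi$ and, by Jensen's inequality, $|g|^{1+s}\le\Psi$.

Choose $M=C\ell\ge1$ so that $e^{-M}\le\alpha/8$ and $2e^{-sM/2}(1+2B)\le\varepsilon/20$. For a large constant $C_2$, put
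$$\omega=\frac\alpha{8(1+M)},\qquad \eta=\exp\big(-C_2M\log(4e/\omega)\big),\qquad G=\{|g|\le\eta\}.$$
We will show that every compactly supported log-concave probability $\nu$ with $\nu(G)\ge\alpha/4$ satisfies
$$\int|g|\,d\nu\le2e^{-sM/2}V,\qquad V=1+\int\Psi\,d\nu . \tag{7}$$

This implies (6). If $\mu(G)\ge\alpha/2$, apply (7) to $\mu$ conditioned on growing balls, which gives $\int|g|\,d\mu\le\varepsilon/20$. Otherwise $\int_S|g|\,d\mu\ge\alpha\eta/2$. Since $\int|g|\,d\mu\le2B$, inequality (6) then holds with $K=4B/(\alpha\eta)$, which has the stated size.

We use the following localization theorem of [FG04]. Let $F_1,F_2$ be upper semicontinuous on a compact convex set. Among log-concave probabilities on that set with $\int F_1\,d\nu\ge0$, the maximum of $\int F_2\,d\nu$ is attained at a point mass or at a probability with log-affine density on a segment.

Take $F_1=\mathbf 1_G-\alpha/4$ and $F_2=|g|-2e^{-sM/2}(1+\Psi)$, noting that $G$ is closed. For point masses in $G$, inequality (7) is immediate. It remains to treat segments.

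**Step 3: Normalizing the segment.** Parametrize the segment affinely by $[0,b]$, with $b\ge1$, so that the density is proportional to $e^{-at}$. We can arrange that $0\le a\le M$, and that $b=1$ unless $a=M$.

Then $\nu(t>1)\le e^{-M}$, and the density on $[0,1]$ lies in $[e^{-M},1+M]$. It follows that $G\cap[0,1]$ has length at least $\omega$. By Hölder's inequality,
$$\int_{t>1}|g|\,d\nu\le V^{1/(1+s)}e^{-sM/(1+s)}\le e^{-sM/2}V. \tag{8}$$

**Step 4: A bound in the complex plane.** Let $P$ be one of the $P_j$, restricted to the line, and let $\psi$ be the corresponding $\psi_j$. Put $m=\max_{[0,1]}|P|$ and $m_+=\max_{[0,1]}P$.

By equivalence of norms on polynomials of degree at most $k$, we have $|P'|\le C_km$ on $U_1$. Put $\sigma=s^2/8$ and $\tau=\min\{1/2,\sigma/C_k\}$.

On some subinterval of $[0,1]$ of length $\tau$, we have $P\ge m_+-\sigma m$. On another, $|P|\ge(1-\sigma)m$. Since $\psi\ge e^{(1+s)P}$ and $\psi\ge e^{s|P|}$,
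$$\frac1\tau\int_0^1\psi\,dt\ \ge\ \max\big\{e^{(1+s)(m_+-\sigma m)},\ e^{s(1-\sigma)m}\big\}\ \ge\ e^{m_++\sigma m}.$$
The last step takes the geometric mean with weights $1/(1+s)$ and $s/(1+s)$, and uses $s^2(1-\sigma)/(1+s)\ge2\sigma$.

On $U_\tau$ we have $\operatorname{Re}P\le m_++\sigma m$. Hence $|e^P|\le e^M\tau^{-1}\int\psi\,d\nu$ there. Summing over $j$ gives $|g|\le e^MV/\tau$ on $U_\tau$.

Apply Lemma 3 below to $\tau g/(e^MV)$. For $C_2$ large, it yields
$$\max_{[0,1]}|g|\le\frac{e^MV}\tau\,\eta^{c/\log(4e/\omega)}\le e^{-M}V .$$
Together with (8), this proves (7). ∎

### B.3 Auxiliary Lemma

The following is a form of the classical two-constants theorem.

**Lemma 3.** Let $g$ be holomorphic on $U_\tau$, with $|g|\le1$. Suppose $|g|\le\eta\le1$ on a closed set $E\subset[0,1]$ of length at least $\omega>0$. Then $\max_{[0,1]}|g|\le\eta^{c(\tau)/\log(4e/\omega)}$.

*Proof.* First consider the unit disc, with $E\subset[-1/2,1/2]$. Define
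$$u(z)=\frac1{|E|}\int_E\log\left|\frac{1-tz}{z-t}\right|dt .$$
This function is continuous, harmonic off $E$, and zero on the unit circle. It is at most $\log(4e/|E|)$ throughout the disc and at least $\log(5/4)$ on $[-1/2,1/2]$.

The maximum principle gives $\log|g|\le u\log\eta/\log(4e/|E|)$. Hence
$$|g|\le\eta^{\log(5/4)/\log(4e/|E|)}\quad\text{on }[-1/2,1/2].$$

Now divide $[0,1]$ into $J=\lceil1/\tau\rceil$ equal intervals. The set $E$ has relative length at least $\omega$ in one of them, and the rescaled estimate applies there. Shift that interval by half its length and apply the estimate again, now with relative length $1/2$. At most $2J$ shifts in either direction cover $[0,1]$. Each shift multiplies the exponent by a positive absolute constant. ∎

## C Appendix for `Path-Audit`

We prove Theorem 3. Constants here depend only on $\mathbf c$ and $\alpha$.

Fix $(y,a)$, and write $S=S_a$ and $\theta^*=\theta^*_{y,a}$. After absorbing the center of $\Theta$ into $h$, we may assume $\Theta=\mathcal B(0,R)$. Put $\Theta'=\mathcal B(0,R-1/\beta)$, which contains $\theta^*$. Define
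$$Z_S(\theta)=\mathbb E_0[\mathbf 1_Se^{\theta^\top T}],\qquad Z(\theta)=\mathbb E_0e^{\theta^\top T},\qquad F=\frac{Z_S}Z,\qquad m=\frac{\nabla Z_S}{Z_S}.$$
We must estimate $F(\theta^*)$. On accepted records, $T$ has mean $m^*=m(\theta^*)$.

### C.1 Regularity

For $\theta\in\Theta'$ and a unit vector $v$, Lipschitzness of $W$ gives
$$\mathbb E_\theta e^{|v^\top T|/\beta}\le2e^{L/\beta}. \tag{9}$$

The Carbery–Wright inequality [CW01] states that, for a log-concave probability $\mu$ and a nonzero polynomial $P$ of degree at most $k$,
$$\mu\big(|P|\le t\|P\|_{L^2(\mu)}\big)\le Ck\,t^{1/k}.$$
Apply it under $\mathcal E_{\theta^*}$ to $v^\top T-b$, whose $L^2$ norm is at least $\sqrt\kappa$ for every real $b$. For a small constant $c_1$, the event $S\cap\{|v^\top T-b|>c_1\}$ has probability at least $\alpha/2$.

By (5) and Hölder's inequality, this event has probability at least $c$ under every $\theta\in\Theta$. Hence, on $\Theta$,
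$$F\ge c,\qquad \nabla m(\theta)=\operatorname{Cov}_\theta(T\mid S)\succeq cI. \tag{10}$$

Let $\theta\in\Theta'$ and $u\in\mathbb C^d$ with $\|u\|\le r_0$, for a small constant $r_0<1/\beta$. By (9) and (10), the ratios $Z_S(\theta+u)/Z_S(\theta)$ and $Z(\theta+u)/Z(\theta)$ are within $1/2$ of one. The same estimates bound $\|\mathbb E_\theta[Te^{u^\top T}\mid S]\|$ by a constant. Thus $F$ and $m$ are holomorphic and bounded by $C$ on the complex $r_0$-neighborhood of $\Theta'$.

### C.2 An Analytic Path to the True Parameter

For $t\in[0,1]$, let $\theta(t)$ be the unique minimizer over $\Theta$ of
$$t\big(\log Z_S(\theta)-\theta^\top m^*\big)+(1-t)\|\theta\|^2/2 .$$
The expression multiplying $t$ is minimized at $\theta^*$. Hence $\|\theta(t)\|\le\|\theta^*\|$, and the path stays in $\Theta'$. This is where we use that $\Theta$ is a ball. We have $\theta(0)=0$, $\theta(1)=\theta^*$ and
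$$G(\theta(t),t)=0,\qquad G(\theta,t)=t\big(m(\theta)-m^*\big)+(1-t)\theta. \tag{11}$$

Fix $t_0\in[0,1]$, and let $J=\partial_\theta G(\theta(t_0),t_0)$. By (10), $J\succeq cI$. Consider the map $\theta\mapsto\theta-J^{-1}G(\theta,t)$ on the complex ball of radius $r_1\le r_0/2$ around $\theta(t_0)$, with $|t-t_0|<\tau$.

By Cauchy's estimates, its derivative has norm at most $C(r_1+\tau)$. It moves the center by at most $C\tau$. For suitable constants $r_1$ and $\tau<1$, it is therefore a contraction of this ball.

Its fixed point is holomorphic in $t$. It is real for real $t$, and so agrees with $\theta(t)$ for nearby $t\in[0,1]$. These local extensions agree on overlaps by the identity theorem. Thus $\Phi(t)=F(\theta(t))$ is holomorphic and bounded by $C$ on $U_\tau$.

Let $\Phi_j$ be its Taylor coefficients at zero. Let $\chi$ map the unit disc conformally onto $U_\tau$, with $\chi(0)=0$ and $\chi'(0)>0$. Put $\zeta=\chi^{-1}(1)\in(0,1)$.

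The Taylor coefficients of $\Phi\circ\chi$ are bounded by $C$, and those of $\chi^j$ are bounded by $2^j$. Truncate the series of $\Phi\circ\chi$ at degree $K=\lceil C\log(10/\varepsilon)\rceil$ and evaluate it at $\zeta$. This gives real numbers $\gamma_j$, depending only on $\tau$ and $K$, such that
$$\Big|F(\theta^*)-\sum_{j\le K}\gamma_j\Phi_j\Big|\le\varepsilon/8,\qquad|\gamma_j|\le C2^j. \tag{12}$$

### C.3 A Norm for Independent Noise

For a random vector $V$, define
$$\|V\|_\star^2=\|\mathbb EVV^\top\|_F=\sup\big\{\mathbb EV^\top BV:\ B\succeq0,\ \|B\|_F\le1\big\}.$$
The second expression shows that $\|\cdot\|_\star$ is a norm. It equals the Euclidean norm on constant vectors and the $L^2$ norm on scalars.

For a $j$-linear map $Q$, let $[Q]$ be the supremum of $\|Q(V_1,\dots,V_j)\|_\star$ over *independent* $V_i$ with $\|V_i\|_\star\le1$. For a polynomial map $P$, let $[P]$ be the sum of these quantities over the symmetric multilinear forms of its homogeneous parts.

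The quantity $[\cdot]$ is subadditive. It also satisfies
$$[PP']\le[P][P']\quad(P\text{ scalar}),\qquad[Q(P_1,\dots,P_j)]\le[Q]\prod_i[P_i]. \tag{13}$$
Indeed, different factors receive disjoint sets of independent inputs, and symmetrization is an average.

Call a power series *tame* if its homogeneous parts satisfy $[P_j]\le C^{j+1}$.

**Lemma 4.** The Taylor series of $F$ and $m$ at zero are tame.

*Proof.* Let $T,T'$ be independent under $\mathcal E_0$. By (9), $\|v^\top T\|_{L^p}\le Cp\|v\|$ for $p\ge2$. Condition on $T'$, and then apply Minkowski's inequality to $\|BT'\|^2$. This gives
$$\|T^\top BT'\|_{L^p}\le Cp\,\big\|\|BT'\|\big\|_{L^p}\le(Cp)^2\|B\|_F .$$

The degree-$j$ form of $\nabla Z_S$ is
$$Q(V_1,\dots,V_j)=\frac1{j!}\,\mathbb E_0\Big[\mathbf 1_S\,T\prod_{i=1}^jV_i^\top T\Big].$$
Let $B_i=\mathbb EV_iV_i^\top$ for $i\ge1$, and let $B_0\succeq0$. Suppose all these matrices have Frobenius norm at most one. Independence and Hölder's inequality give
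$$\mathbb E\,Q^\top B_0Q\le\frac1{(j!)^2}\,\mathbb E\prod_{i=0}^j|T^\top B_iT'|\le\frac{(C(j+2))^{2j+2}}{(j!)^2}\le C^{j+1}.$$
So $\nabla Z_S$ is tame. Omitting the factor $i=0$ shows that $Z_S$ and $Z$ are tame.

By (13), products of tame series are tame. So is the reciprocal of a tame scalar series whose constant term is at least $c$, by the geometric series. Since $Z(0)=1$ and $Z_S(0)\ge c$, the lemma follows. ∎

### C.4 Proof of Theorem 3

Put $x=m^*-m(0)$, so that $\|x\|\le C$. Equation (11) reads
$$\theta(t)=t\big(x+H(\theta(t))\big),\qquad H(\theta)=\theta-m(\theta)+m(0).$$
The map $H$ is known and tame, and $H(0)=0$. Comparing powers of $t$ shows inductively that the $j$-th Taylor coefficient of $\theta(t)$ is a known polynomial $\theta_j(x)$ of degree at most $j$.

By (13), $[\theta_j]$ is at most the $j$-th coefficient of the solution of
$$u=t\Big(1+\sum_{i\ge1}C^{i+1}u^i\Big),\qquad u(0)=0 .$$
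This scalar solution is analytic near zero, with a radius depending only on $C$. Hence $[\theta_j]\le C^{j+1}$.

Composing with the tame series $F$ shows in the same way that $\Phi_j$ is a known polynomial in $x$, of degree at most $j$, with $[\Phi_j]\le C^{j+1}$. By (12), the polynomial $\Pi=\sum_{j\le K}\gamma_j\Phi_j$ satisfies
$$[\Pi]\le C^K,\qquad|\Pi(x)-F(\theta^*)|\le\varepsilon/8 .$$

Take $K$ independent batches of $b$ accepted records. Let $V_i$ be the mean of $T-m(0)$ over batch $i$. Then
$$\sigma^2:=\|V_i-x\|_\star^2=\frac{\|\operatorname{Cov}_{\theta^*}(T\mid S)\|_F}b\le\frac{\lambda\sqrt d}{\alpha b}.$$

Let $\Pi_j$ be the degree-$j$ multilinear form of $\Pi$, and set $\widehat r=\sum_{j\le K}\Pi_j(V_1,\dots,V_j)$. Replace the arguments by $x$ one at a time. For $\sigma\le1$, this gives
$$\|\widehat r-\Pi(x)\|_{L^2}\le[\Pi]\,K\sigma\,(1+\|x\|)^K\le C^K\sigma .$$

With $b=\lceil\sqrt d\,(10/\varepsilon)^C\rceil$, the right side is at most $\varepsilon/16$. By Chebyshev's inequality, $|\widehat r-r_{y,a}|\le\varepsilon/4$ with probability at least $3/4$.

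The median of $O(\log(2|\mathcal A|/\delta))$ repetitions is accurate for all pairs $(y,a)$, except with probability $\delta/2$. As in Appendix B.1, a further factor $O(1/(\alpha q))$ in the horizon supplies the accepted records. Nothing is purchased, so the cost is zero. ∎
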